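# How many directions can a random subspace derivative-free method reuse?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random subspace trust-region algorithm QARSTA of Chen, Hare, and Wiebe works with $p$ directions and replaces at least $p_{\rm rand}$ of them per iteration. It replaces more when a length tolerance $\epsilon_{\rm rad}$ or a singular value tolerance $\epsilon_{\rm geo}$ is violated. Its authors asked for an optimal strategy for removing directions. We answer a long-run version of this question up to constant factors. The cost of a strategy is its average number of replacements per iteration, in the worst case over the moves of the iterate. We assume that, after scaling, the radii lie in a fixed interval $[1,\Gamma]$, the moves have length at most $\Gamma$, $\epsilon_{\rm geo}\le1$, and no criticality step occurs. If only linear interpolation points and trial points may be reused, then the optimal cost is $\Theta(p_{\rm rand}+p/\epsilon_{\rm rad}+p\epsilon_{\rm geo}^2)$. If the whole quadratic sample set may be reused and $\epsilon_{\rm geo}\le1/5$, then it is $\Theta(p_{\rm rand}+p/\epsilon_{\rm rad})$. Deterministic polynomial-time strategies attain both orders. In contrast, from a suitable starting matrix, the greedy rule of QARSTA can replace $p-2$ directions in every iteration, however loose the tolerances are.

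## 1 Introduction

Derivative-free optimization (DFO) is concerned with minimizing a function from its values alone [11]. Model-based DFO methods interpolate the objective on a sample set and minimize the interpolant over a trust region. They save work by keeping old sample points, but their error bounds require these points to be near the iterate and well spread around it. The two aims conflict as soon as the iterate moves.

Practical random subspace methods [4, 5, 9] handle this conflict by removing some old directions in each iteration and adding random directions orthogonal to the rest. QARSTA [9] keeps only directions of length at most $\epsilon_{\rm rad}$ times the radius, and it removes directions greedily until their smallest singular value is at least $\epsilon_{\rm geo}$. These safeguards give its $Q$-fully quadratic error bounds. However, they may discard everything, and [9] does not bound how much they discard. Its Subsection 2.3 compares two removal rules and leaves the design of an optimal strategy open.

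For a single matrix, choosing a given number of columns to maximize the smallest singular value is NP-hard [10, 13], and there is a large literature on selection rules with guarantees [1, 12, 14]. These results do not address a sequence of selections in which each output is perturbed and becomes the next input. In DFO, Scheinberg and Toint [15] show that geometry can correct itself. Chaudhry and Scheinberg [7] and Chaudhry, Scheinberg, and Sun [8] derive complexity bounds for geometry-correcting methods, while the subspace bounds of [6] are based on resampling all points. We know of no earlier matching bounds on the number of points that must be replaced per move.

This paper gives such bounds, for radii that stay within a fixed factor of each other and moves of the order of the radius. The answer depends on the sample set. Suppose that $q$ directions may be replaced per iteration on average, where $q$ is at least a constant multiple of $p_{\rm rand}$. If only linear interpolation points and trial points are reused, then the best possible ratio $\epsilon_{\rm rad}/\epsilon_{\rm geo}$ has order $(p/q)^{3/2}$. The additional points that QARSTA samples for its quadratic models reduce it to order $p/q$, and no strategy does better. This ratio bounds the condition number in the error estimates of [9, Theorems 5 and 6].

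Our proofs borrow several ideas. Choosing a column by averaging its effect on the trace of an inverse comes from [1, 12], and potentials built from shifted inverses come from [2]. Volume arguments are standard in DFO [11], and the accounting is amortized analysis in the sense of [16].

Section 2 formulates the problem and states the main result. Section 3 proves the lower bounds and examines the greedy rule. Section 4 constructs the optimal strategies, and Section 5 concludes. We first fix our notation.

### 1.1 Notation and background definitions

Norms are Euclidean or spectral, $\mathbf 1$ is a vector of ones, and $B\preceq A$ means that $A-B$ is positive semidefinite. For a matrix $U$ with $m$ columns, $\mu_1(U)\le\dots\le\mu_m(U)$ are the eigenvalues of $U^\top U$, so $\sigma_{\min}(U)^2=\mu_1(U)$. We use three standard facts.

**(F1)** If $U'$ is $U$ with one column deleted, then $\mu_j(U')\ge\mu_j(U)$ for $j<m$.

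**(F2)** If $\|U'c\|=\|Uc\|$ for all $c$ in a subspace of dimension $m-1$, then $\mu_{j+1}(U')\ge\mu_j(U)$ for $j<m$. This applies when $U'-U$ has rank one.

**(F3)** For $A$ positive definite, let $A/i$ be the Schur complement of the entry $A_{ii}$. Then $\operatorname{tr}(A/i)=\operatorname{tr}A-(A^2)_{ii}/A_{ii}$, and $0\prec B\preceq A$ implies $B/i\preceq A/i$. If $A=G^{-1}$ and $G'$ is $G$ without row and column $i$, then
$$(G')^{-1}=A/i,\qquad \det G'=A_{ii}\det G,\qquad A_{ii}\ge1/G_{ii}.$$

Suppose $U$ has full column rank. Its *volume* is $\sqrt{\det U^\top U}$. The *height* $h_i$ of column $i$ is its distance from the span of the other columns. We have $h_i^{-2}=((U^\top U)^{-1})_{ii}$, and deleting column $i$ divides the volume by $h_i$. An empty matrix has volume and determinant one, has trace zero, and passes every test on $\sigma_{\min}$.

## 2 The direction removal problem

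This section isolates the sample set management of QARSTA [9, Algorithms 1 to 4]. We fix $1\le p_{\rm rand}\le p\le n$ and $\epsilon_{\rm rad}\ge1$.

### 2.1 Strategies and their rates

The initial matrix $D_0\in\mathbb R^{n\times p}$ has orthogonal columns of length $\Delta_0$. In iteration $k$, write $D_k=[d_1\cdots d_p]$ and $d_0=\mathbf 0$. The objective is sampled at the points $x_k+d_i+d_j$ for $0\le i,j\le p$, and at a trial point $x_k+s_k$. The algorithm then fixes the radius $\Delta_{k+1}$ and the *move* $z_k=x_{k+1}-x_k$. Seen from $x_{k+1}$, the sample points give the *candidates*
$$s_k-z_k\qquad\text{and}\qquad d_i+d_j-z_k\quad(0\le i,j\le p).$$

**Definition 1.** A *strategy* chooses, from the information available so far, a number $q_k\in\{p_{\rm rand},\dots,p\}$ and a matrix $D^U_{k+1}$ of $p-q_k$ candidates such that
$$\sigma_{\min}(D^U_{k+1})\ge\epsilon_{\rm geo},\qquad \|d\|\le\epsilon_{\rm rad}\Delta_{k+1}\ \text{ for every column } d \text{ of } D^U_{k+1}.\tag{1}$$
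A *vertex strategy* uses only the candidates $s_k-z_k$ and $d_i-z_k$ for $0\le i\le p$.

The matrix $D_{k+1}$ consists of the *kept* columns $D^U_{k+1}$, followed by $q_k$ *fresh* columns. The fresh columns have length $\Delta_{k+1}$ and are orthogonal to each other and to the kept columns. Vertex strategies are those available to a method that builds linear models.

**Assumption 1.** No criticality step occurs, and there is a constant $\Gamma\ge1$ such that, after scaling, $1\le\Delta_k\le\Gamma$ and $\|z_k\|\le\Gamma$ for all $k$. In these units, $0<\epsilon_{\rm geo}\le1$.

A criticality step rescales all directions at once, so it requires a new sample set in any case. Some restriction on the radii is also needed. If the iterate stays fixed and the radius keeps halving, then a fresh direction violates (1) after about $\log_2\epsilon_{\rm rad}$ iterations.

**Definition 2.** The *rate* of a strategy is the supremum of
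$$\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}q_k$$
over all runs satisfying Assumption 1. The trial steps, moves, and radii may depend on the past. We write $q^*$ for the infimum of the rates of all strategies, and $q^*_{\rm vert}$ for the infimum over vertex strategies.

Like the guarantee (1), the rate concerns arbitrary moves and does not refer to an objective function. With linear models, an iteration whose next iterate is a sampled point costs $q_k+1$ new evaluations. With quadratic models, further points must be evaluated, so $q_k$ measures only the turnover of the directions.

### 2.2 Main result

**Theorem 1.** *Under Assumption 1, there is a constant $C\ge1$, depending only on $\Gamma$, such that*
$$\frac17\Big(p_{\rm rand}+\frac p{\epsilon_{\rm rad}}+p\epsilon_{\rm geo}^2\Big)\le q^*_{\rm vert}\le C\Big(p_{\rm rand}+\frac p{\epsilon_{\rm rad}}+p\epsilon_{\rm geo}^2\Big).$$
*If $\epsilon_{\rm geo}\le1/5$, then also*
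$$\frac15\Big(p_{\rm rand}+\frac p{\epsilon_{\rm rad}}\Big)\le q^*\le C\Big(p_{\rm rand}+\frac p{\epsilon_{\rm rad}}\Big).$$
*Both upper bounds are achieved by deterministic strategies that use polynomially many standard matrix operations per iteration.*

The error bounds in [9, Theorem 5] are polynomials in the condition number $\max_i\|d_i\|/\sigma_{\min}(D_k)$. The safeguards (1) bound this number by $\Gamma\epsilon_{\rm rad}/\epsilon_{\rm geo}$. The next result shows how far that bound can be tightened at a given rate.

**Corollary 1.** *Suppose Assumption 1 holds and $3Cp_{\rm rand}\le q\le p$. Consider the infimum of $\epsilon_{\rm rad}/\epsilon_{\rm geo}$ over all tolerances that admit a rate of at most $q$. It is $\Theta((p/q)^{3/2})$ for vertex strategies and $\Theta(p/q)$ for general strategies, with constants depending only on $\Gamma$.*

Both results are proved in Subsection 4.4.

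## 3 Lower bounds

Throughout this section, $\Delta_k=1$ for all $k$. Except in Theorem 3, each move is an accepted trial step $z_k=s_k$ in the column space of $D_k$, with $\|z_k\|\le1$. The candidate $s_k-z_k$ is then zero and cannot be kept. Theorems 2 and 4 hold for every choice of fresh columns and for every realization of a randomized strategy.

### 3.1 The length tolerance

A general strategy can combine two directions, so it need not keep any particular point. Nevertheless, the iterate can move away from all combinations at once.

**Theorem 2.** *Let $a=\lfloor\epsilon_{\rm rad}\rfloor$. For every strategy, there are moves such that*
$$\sum_{j=k-a}^{k}(q_j+1)\ge p+1\qquad\text{for all }k\ge a.$$

*Proof.* Give age zero to $d_0$, to the columns of $D_0$, and to fresh columns. For each kept column, fix a representation $d_i+d_j-z_k$ and give it age $1+\max\{\operatorname{age}(d_i),\operatorname{age}(d_j)\}$.

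We construct unit vectors $v_k$ in the column space of $D_k$ such that
$$v_k^\top d\ge\operatorname{age}(d)\quad\text{for every column } d\text{ of }D_k,\tag{2}$$
and we take $z_k=-v_k$. If $k=0$ or $D_k^U$ is empty, let $v_k$ be any column of $D_k$.

Now suppose (2) holds and $D^U_{k+1}$ is not empty. Each kept column $d=d_i+d_j+v_k$ satisfies $v_k^\top d\ge\operatorname{age}(d)\ge1$. Hence the projection $v$ of $v_k$ onto the column space of $D^U_{k+1}$ satisfies $0<\|v\|\le1$. Set $v_{k+1}=v/\|v\|$. Then $v_{k+1}^\top d\ge v_k^\top d$ for kept columns, and $v_{k+1}^\top d=0$ for fresh columns. This proves (2). By (1), no age exceeds $a$.

Let $n_k(j)$ be the number of columns of $D_k$ of age at most $j$. The kept columns of $D_{k+1}$ of age at most $j+1$ are linearly independent. They lie in the span of $z_k$ and the columns of $D_k$ of age at most $j$. Therefore,
$$n_{k+1}(0)=q_k,\qquad n_{k+1}(j+1)\le n_k(j)+q_k+1.\tag{3}$$
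Applying (3) repeatedly to $p=n_{k+1}(a)$ gives the result. ∎

A weaker form of this obstruction appears when QARSTA chooses its own moves on a linear function. Recall from [9] that $f(x_{k+1})$ must be at most the value of $f$ at the trial point and at every sample point.

**Theorem 3.** *Run QARSTA with any strategy on $f(x)=g^\top x$, where $g\neq\mathbf 0$. Suppose $\Delta_0=\Delta_{\max}=1$, the subproblems are solved exactly, and the criticality test is omitted. Let $w=\lfloor2\epsilon_{\rm rad}\rfloor+1$. Then, almost surely,*
$$\sum_{j=k-w}^k(q_j+2)\ge p+2\qquad\text{for infinitely many }k.$$

*Proof.* Let $G_k\le\|g\|$ be the norm of the projection of $g$ onto the column space of $D_k$. Since the fresh columns are drawn at random, all $G_k$ are positive almost surely. The models are exact, so the radius stays equal to one. The decrease $\delta_k=-g^\top z_k$ satisfies $\delta_k\ge G_k$ and $\delta_k\ge-2g^\top d_j$ for all $j$. Moreover, $g^\top d\ge0$ for every candidate $d$.

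Define ages as before, giving age one to $s_k-z_k$. Since $g^\top(d_i+d_j-z_k)\ge g^\top d_i+G_k/2$, induction shows that a column $d$ of $D_k$ of age $\ell\ge1$ satisfies
$$\epsilon_{\rm rad}G_k\ge g^\top d\ge\frac12\sum_{j=k-\ell+1}^{k-1}G_j.$$
Suppose that for all large $k$ some column of $D_k$ has age greater than $w$. Then $G_k\ge\theta\min\{G_{k-w},\dots,G_{k-1}\}$ with $\theta=w/(2\epsilon_{\rm rad})>1$. This forces $G_k\to\infty$, which is impossible. Hence $n_{k+1}(w)=p$ for infinitely many $k$. Finally, (3) holds with $q_k+2$ in place of $q_k+1$, because $s_k$ adds at most one dimension. The result follows as in Theorem 2. ∎

### 3.2 The geometry tolerance

For vertex strategies, we move the iterate to the centroid of the current points. A single such move resembles the simplex examples used in column selection [3]. The proof shows that the same loss can be forced in every iteration.

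**Theorem 4.** *For every vertex strategy, there are moves such that $q_k+1\ge(p+1)\epsilon_{\rm geo}^2$ for all $k$.*

*Proof.* Take $z_k=D_k\mathbf 1/(p+1)$, and let $P=I_{p+1}-\mathbf 1\mathbf 1^\top/(p+1)$. The candidates $d_i-z_k$ are the columns of $M_k=[\mathbf 0\ D_k]P$.

If $\|D_k\|\le1$, then $\|z_k\|\le1$ and $\|D^U_{k+1}\|\le\|M_k\|\le1$. Orthogonality of the fresh columns gives $\|D_{k+1}\|\le1$. By induction, $\|D_k\|\le1$ for all $k$.

The claim is clear if $q_k=p$. Otherwise, let $c\in\{0,1\}^{p+1}$ indicate the $p-q_k$ kept columns. Then
$$\epsilon_{\rm geo}^2\le\frac{\|M_kc\|^2}{\|c\|^2}\le\frac{\|Pc\|^2}{\|c\|^2}=1-\frac{p-q_k}{p+1}=\frac{q_k+1}{p+1}.\qquad∎$$

### 3.3 The greedy rule

The rule in [9, Algorithm 3] deletes from a matrix $U=[u_1\cdots u_m]$ a column that maximizes
$$\theta_i=\sigma_{\min}(U\text{ without }u_i)\cdot\max\{\|u_i\|^4,1\}.$$
QARSTA selects $p$ candidates and applies this rule $p_{\rm rand}$ times. It then deletes all columns that are too long, and applies the rule again while $\sigma_{\min}<\epsilon_{\rm geo}$. The selection is left open in [9]. We take $d_i-z_k$ for $1\le i\le p$, as does our own strategy in Subsection 4.2.

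**Theorem 5.** *Suppose $p_{\rm rand}\le p-2$ and $0<\epsilon_{\rm geo}<1$. Start the above procedure from a matrix with orthogonal columns of lengths $\epsilon_{\rm geo},\epsilon_{\rm geo},1,\dots,1$. Then there are moves such that $q_k=p-2$ for all $k$. The same holds if the factor $\max\{\|u_i\|^4,1\}$ is dropped.*

*Proof.* Write $\epsilon=\epsilon_{\rm geo}$, and let $e_1,\dots,e_p$ be the normalized columns. Call columns 1 and 2 *short* and the others *long*. For small $\zeta>0$, take
$$z=\alpha(e_1+e_2)-\zeta\sum_{i=3}^p2^{-i}e_i,$$
where $\alpha$ is the smaller root of $2\alpha^2-2\epsilon\alpha+\zeta^2\sum_{i=3}^p4^{-i}=0$. Then $\|z\|^2=2\epsilon\alpha=O(\zeta^2)$.

The selected candidates have Gram matrix
$$\operatorname{diag}(\epsilon^2,\epsilon^2,1,\dots,1)+b\mathbf 1^\top+\mathbf 1b^\top,\qquad b_i=\tfrac12\|z\|^2-d_i^\top z.$$
Here $b_1=b_2=0$ and $b_i=2^{-i}\zeta+O(\zeta^2)$ for $i\ge3$.

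Consider the principal submatrix formed by $c\in\{1,2\}$ short columns and a nonempty set $J$ of long columns. Its long block is $H=I+O(\zeta)$, and its smallest eigenvalue is $\mu=\epsilon^2+O(\zeta)$. Thus $H-\mu I\succ0$. The Schur complement
$$(\epsilon^2-\mu)I_c-\big(b_J^\top(H-\mu I)^{-1}b_J\big)\mathbf 1\mathbf 1^\top$$
is positive semidefinite and singular. Hence
$$\mu=\epsilon^2-\frac{c\,\zeta^2}{1-\epsilon^2}\sum_{i\in J}4^{-i}+O(\zeta^3).\tag{4}$$
For empty $J$, we have $\mu=\epsilon^2$ exactly.

Suppose both short columns and a nonempty set $J$ remain. Deleting a short column halves $c\sum_{i\in J}4^{-i}$. Deleting the long column of smallest index multiplies it by at most $1/4$. There are finitely many sets $J$, so for small $\zeta$ the second deletion always leaves the larger $\sigma_{\min}$. The length factor is one for short columns and at least one for long columns. Therefore the rule deletes a long column. The length test also deletes only long columns.

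By (4), $\sigma_{\min}<\epsilon$ as long as $J$ is nonempty. The procedure therefore stops with exactly the two short columns, whose Gram matrix is $\epsilon^2I_2$. After the fresh columns are added, the Gram matrix is the one we started from, and the argument repeats. ∎

*Remark 1.* We do not claim that this starting matrix is reached from $D_0$. It does satisfy both safeguards, and the strategies of Section 4 can be started from any matrix by replacing all columns once. For $p_{\rm rand}=1$, $\epsilon_{\rm rad}\ge p$, and $\epsilon_{\rm geo}\le p^{-1/2}$, the optimal rate is $O(1)$, compared with $p-2$ in Theorem 5.

The example also bears on a single call of the greedy rule. For $p\ge4$, two greedy deletions leave $\sigma_{\min}\le\epsilon_{\rm geo}$, whereas deleting the short columns leaves $1-O(\zeta)$. Thus the rule has no finite approximation ratio.

## 4 Optimal removal strategies

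In Theorem 5, deleting one short column is real progress, but $\sigma_{\min}$ barely registers it. We therefore use a measure that counts all small singular values.

Columns are stored from oldest to newest. Both strategies below delete at least $p/a$ of the oldest columns in each iteration, for some integer $a\ge1$. A column has fewer than $p$ predecessors, so it is deleted in the iteration of its $a$-th move at the latest.

### 4.1 A trimming procedure

Fix $0<\epsilon\le1/2$ and let $\tau=\epsilon^2$. For a matrix $U$, define
$$A=(U^\top U+\tau I)^{-1},\qquad E=(A-I)_+,\qquad T(U)=\operatorname{tr}A,\qquad\Psi(U)=\operatorname{tr}E,$$
where $(\cdot)_+$ replaces negative eigenvalues by zero.

> **Algorithm 1:** $\mathrm{Trim}(U,\epsilon)$
>
> While $U$ is nonempty and $\sigma_{\min}(U)<\epsilon$, compute $A$ and $E$ and delete a column $i$ that maximizes $(AE)_{ii}/A_{ii}$.

**Lemma 1.**

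1. *A rank-one change of $U$ increases $\Psi$ by at most $1/\tau$.*
2. *Deleting a column increases neither $\Psi$ nor $T$. Appending a column of length at least one that is orthogonal to the others leaves $\Psi$ unchanged.*
3. *If $\mathrm{Trim}(U,\epsilon)$ returns $U'$, then it deletes at most $8\tau^2\,T(U)\,(\Psi(U)-\Psi(U'))$ columns.*

*Proof.* We have $\Psi(U)=\sum_j\psi(\mu_j(U))$, where $\psi(\mu)=\max\{(\mu+\tau)^{-1}-1,0\}$. This function is nonincreasing, takes values in $[0,1/\tau]$, and vanishes for $\mu\ge1$. Parts 1 and 2 follow from (F2) and (F1).

For part 3, let $B=A-E$. Then $0\prec B\preceq I$, $B\preceq A$, and $BE=EB=E$. Deleting column $i$ replaces $A$ by $A/i$. By (F3),
$$A/i\preceq I+(A/i-B/i)\qquad\text{and}\qquad A/i-B/i\succeq0.$$
Hence the new value of $\Psi$ is at most
$$\operatorname{tr}(A/i-B/i)=\Psi(U)-\frac{(A^2)_{ii}}{A_{ii}}+\beta,\qquad\text{where }\beta=\frac{(B^2)_{ii}}{B_{ii}}\le1.$$
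Since $A^2=B^2+E+AE$, we have
$$(A^2)_{ii}=\beta B_{ii}+E_{ii}+(AE)_{ii}\ge\beta A_{ii}+(AE)_{ii}.$$
Thus $\Psi$ decreases by at least $(AE)_{ii}/A_{ii}$. For the chosen column, this is at least $\operatorname{tr}(AE)/\operatorname{tr}A$.

While $\sigma_{\min}<\epsilon$, the largest eigenvalue $\alpha$ of $A$ exceeds $1/(2\tau)\ge2$. Therefore $\operatorname{tr}(AE)\ge\alpha(\alpha-1)\ge1/(8\tau^2)$. By part 2, $\operatorname{tr}A$ never exceeds its initial value $T(U)$. Each deletion thus lowers $\Psi$ by at least $1/(8\tau^2T(U))$. ∎

We use the lemma in the following form. Suppose a matrix starts with $\Psi=0$ and undergoes $K$ rank-one changes, along with any deletions and additions as in part 2. Then the total decrease of $\Psi$ is at most $K/\tau$. If every call of $\mathrm{Trim}(\cdot,\epsilon)$ starts with $T\le\overline T$, then
$$\text{these calls delete at most } 8\tau\overline TK\text{ columns in total.}\tag{5}$$

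### 4.2 A vertex strategy

To apply (5), we must keep $T$ small. We do this through the *lifted matrix* $\widetilde U$, obtained by adding a row of ones to $U$. A move can make $U$ singular, but it can shrink the volume of $\widetilde U$ only by a bounded factor.

> **Algorithm 2:** Vertex strategy
>
> Let $a=\lfloor\epsilon_{\rm rad}/\Gamma\rfloor$ and $r=\max\{p_{\rm rand},\lceil p/a\rceil\}$. In iteration $k$, set $U=D_k-z_k\mathbf 1^\top$.
>
> 1. Delete the $r$ oldest columns.
> 2. While some column of $\widetilde U$ has height less than $1/2$, delete one such column.
> 3. Return $D^U_{k+1}=\mathrm{Trim}(U,\epsilon_{\rm geo})$.

Each deletion in Step 2 at least doubles the lifted volume. Other deletions may reduce it by a factor as large as the longest column. The next lemma shows that this happens rarely. Its proof is a form of the familiar argument that charges a merge to its smaller part.

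**Lemma 2.** *Suppose Assumption 1 holds. Run Algorithm 2 for $K$ iterations, and then delete the columns of $D_K$ one at a time. Each deletion can be assigned a number $\gamma\ge0$ such that the deleted column has height at most $2\Gamma e^{\gamma}$ in the lifted matrix, and these numbers sum to at most $2K$.*

*Proof.* Let $x_t$ be the current iterate and $\widetilde u_1,\dots,\widetilde u_m$ the current lifted columns. Suppose column $i$ first appeared in $D_{t_i}$. Set $t_{m+1}=t$ and $\widetilde u_{m+1}=\mathbf 0$, and define the gaps $g_i=t_{i+1}-t_i\ge0$.

Before lifting, column $i$ equals $x_{t_i}-x_t$ plus a vector of length at most $\Gamma$. Hence
$$\|\widetilde u_i-\widetilde u_{i+1}\|\le\Gamma(2+g_i)\qquad(1\le i\le m).$$
When column $i$ is deleted, let $g=\min\{g_{i-1},g_i\}$, with $g=g_1$ if $i=1$. Its height is at most $\Gamma(2+g)\le2\Gamma e^{\sqrt g}$. We assign $\gamma=\sqrt g$.

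The sum $\Pi=\sum_i\sqrt{g_i}$ is initially zero. A move increases it by at most one, and adding a fresh column leaves it unchanged. Deleting the first column lowers it by $\gamma$. Any other deletion merges two gaps $g\le g'$. Since $\sqrt{g+g'}\le\sqrt{g'}+\sqrt g/2$, this lowers $\Pi$ by at least $\gamma/2$. The result follows from $\Pi\ge0$. ∎

**Theorem 6.** *Suppose Assumption 1 holds, $\epsilon_{\rm rad}\ge\Gamma$, and $\epsilon_{\rm geo}\le1/2$. Let $L=\log_2(2\Gamma)$. Then Algorithm 2 is a vertex strategy, and for all $K$,*
$$\sum_{k=0}^{K-1}q_k\le Lp+(1+L)\big(r+32p\epsilon_{\rm geo}^2+10\big)K.$$

*Proof.* A kept column has undergone at most $a-1$ moves, so its length is at most $a\Gamma\le\epsilon_{\rm rad}$. Together with Step 3, this gives (1). Let $N_j$ be the number of deletions in Step $j$ during the first $K$ iterations. Clearly $N_1=rK$.

Let $\tau=\epsilon_{\rm geo}^2$. After Step 2, $\operatorname{tr}(\widetilde U^\top\widetilde U)^{-1}\le4p$. Since $\|Uc\|=\|\widetilde Uc\|$ whenever $\mathbf 1^\top c=0$, (F2) gives $T(U)\le1/\tau+4p$. By (5),
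$$N_3\le(8+32p\tau)K.$$

It remains to bound $N_2$. A move multiplies the lifted matrix on the left by
$$S=\begin{bmatrix}I_n&-z_k\\ \mathbf 0^\top&1\end{bmatrix}.$$
This matrix is a shear in one plane and the identity on the orthogonal complement of that plane. It has at most one singular value below one, and that value is $1/\|S^{-1}\|\ge1/(2\Gamma)$. Hence a move multiplies the lifted volume by at least $1/(2\Gamma)$.

A fresh column has lifted height at least one when it is appended, so it does not reduce the volume. For the same reason, the initial volume is at least one. After the final $p$ deletions of Lemma 2, the volume equals one. Taking logarithms gives
$$0\ge N_2\ln2-(K+N_1+N_3+p)\ln(2\Gamma)-2K.$$
Thus $N_2\le L(K+N_1+N_3+p)+3K$. Adding the three bounds and using $L+3\le2(1+L)$ completes the proof. ∎

### 4.3 A strategy for quadratic sample sets

The points $x_k+2d_i$ allow a direction to double in length without being replaced. We use them to lengthen each fresh direction over several iterations, until the geometry tolerance is small relative to it. No point $x_k+d_i+d_j$ with $1\le i<j$ is needed. Hence the strategy also applies to the $(2p+1)$-point models of [9, Subsection 4.1].

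Let $\lambda$ be the largest power of two not exceeding $\epsilon_{\rm rad}/(3\Gamma)$. Each column carries a weight in $\{1,2,4,\dots,\lambda\}$. Initial and fresh columns have weight one. A column is *young* if its weight is less than $\lambda$, and *mature* otherwise.

> **Algorithm 3:** Doubling strategy
>
> Let $r=\max\{p_{\rm rand},\lceil p/\lambda\rceil\}$. In iteration $k$, replace each young column $d$ of $D_k$ by $2d-z_k$ and each mature column $d$ by $d-z_k$. Then double the weights of the young columns. Call the resulting matrix $X$, and let $U$ be $X$ with each column divided by its weight. Every deletion below applies to both $X$ and $U$.
>
> 1. Delete the $r$ oldest columns.
> 2. While some diagonal entry of $(U^\top U+\lambda^{-2}I)^{-1}$ exceeds $\lambda$, delete one corresponding column.
> 3. Apply $\mathrm{Trim}(U,1/\lambda)$.
> 4. Let $W$ consist of the young columns of $X$, projected onto the orthogonal complement of the span of its mature columns. Delete the columns removed by $\mathrm{Trim}(2W,1/2)$, and return $D^U_{k+1}=X$.

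Write $N=\sum_{k=0}^{K-1}q_k$, and again let $N_j$ count the deletions in Step $j$. We begin with the young columns, for which doubling offsets the damage done by earlier moves.

**Lemma 3.** *Suppose Assumption 1 holds and $\lambda\ge2$. Then Algorithm 3 satisfies $\sigma_{\min}(D^U_{k+1})\ge1/\sqrt{17}$ for all $k$, and*
$$N_4\le11K+\frac{p+N}6.$$

*Proof.* After Step 3, $X$ has full column rank and $\|(U^\top U)^{-1}\|\le\lambda^2$. Step 4 preserves both properties. Hence the mature block of $(X^\top X)^{-1}$ has norm at most one. Its young block is $(W^\top W)^{-1}$, which has norm at most 16 after Step 4. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. This proves the first claim.

Let $B_k$ be the young block of $(D_k^\top D_k)^{-1}$, and let $t_k=\operatorname{tr}B_k$. Fresh columns contribute a separate diagonal block with entries at most one. Thus $\|B_k\|\le16$ for all $k$, and $t_0\le p$.

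Consider the start of Step 4 in iteration $k$, and suppose $W$ is not empty. Write $X=\overline X-z_k\mathbf 1^\top$. The matrix $\overline X$ is obtained from $D_k$ by doubling the young columns and deleting some columns. Every column that is now young has been doubled. By (F3), the young block of $(\overline X^\top\overline X)^{-1}$ is therefore bounded above by a principal submatrix $B'$ of $B_k/4$.

Let the columns of $Z$ be a basis of $\mathbf 1^\perp$. Every positive definite $G$ satisfies
$$G^{-1}=Z(Z^\top GZ)^{-1}Z^\top+\frac{G^{-1}\mathbf 1\mathbf 1^\top G^{-1}}{\mathbf 1^\top G^{-1}\mathbf 1},$$
as one checks by multiplying on the right by the invertible matrix $[GZ\ \ \mathbf 1]$. Since $XZ=\overline XZ$, the first term is the same for $G=X^\top X$ and $G=\overline X^\top\overline X$. Taking young blocks, we obtain
$$(W^\top W)^{-1}\preceq B'+vv^\top$$
for some vector $v$. By Weyl's inequalities, the eigenvalues of $(W^\top W)^{-1}$ other than the largest are at most $4$, and their sum is at most $t_k/4$.

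With $\tau=1/4$, this gives $\Psi(2W)\le4$ and $T(2W)\le4+t_k/16$. By Lemma 1, Step 4 deletes at most $8+t_k/8$ columns. Afterwards, the largest eigenvalue of $(W^\top W)^{-1}$ is at most 16, and by (F1) the others still sum to at most $t_k/4$. Therefore,
$$t_{k+1}\le t_k/4+16+q_k.$$
Both bounds also hold when $W$ is empty. Summing gives $\sum_{k<K}t_k\le\frac43(p+16K+N)$. Hence $N_4\le8K+(p+16K+N)/6$, which implies the second claim. ∎

**Theorem 7.** *Suppose Assumption 1 holds, $\epsilon_{\rm rad}\ge60\Gamma^3$, and $\epsilon_{\rm geo}\le1/5$. Then Algorithm 3 is a strategy, and for all $K$,*
$$\sum_{k=0}^{K-1}q_k\le2p+\Big(3r+\frac{26p}\lambda+39\Big)K.$$

*Proof.* Note that $\lambda>\epsilon_{\rm rad}/(6\Gamma)\ge10\Gamma^2$. A move changes a normalized column $u$ into $u-z_k/\omega$, where $\omega$ is its new weight. Thus each move is a rank-one change of $U$. A column undergoes at most $\lambda$ moves, so
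$$\|u\|\le\Gamma+\Gamma\Big(\frac12+\frac14+\cdots\Big)+\lambda\cdot\frac\Gamma\lambda\le3\Gamma.$$
The columns of $X$ therefore have length at most $3\Gamma\lambda\le\epsilon_{\rm rad}$. Together with Lemma 3, this gives (1).

Let $\tau=\lambda^{-2}$. We have $N_1=rK$. After Step 2, $T(U)\le\lambda p$, so (5) gives $N_3\le8pK/\lambda$.

To bound $N_2$, we follow $V=\det(U^\top U+\tau I)$. Initially $V\ge1$, and fresh columns do not decrease $V$. By (F3), a deletion in Step 2 multiplies $V$ by at least $\lambda$. Any other deletion multiplies it by at least $1/(9\Gamma^2+\tau)\ge1/\lambda$. By (F2) and $\|U\|^2\le9\Gamma^2p$, a move multiplies it by at least
$$\frac{\tau}{9\Gamma^2p+\tau}\ge\frac1{p\lambda^3}.$$
Deleting the $p$ columns that remain after $K$ iterations leaves $V=1$. Taking logarithms to base $\lambda$, we get
$$N_2\le N_1+N_3+N_4+p+K\log_\lambda(p\lambda^3).$$
Moreover, $\log_\lambda(p\lambda^3)=4+\log_\lambda(p/\lambda)\le4+p/\lambda$. Combining these bounds with Lemma 3 gives
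$$N\le2(N_1+N_3+N_4)+p+\Big(4+\frac p\lambda\Big)K\le\frac N3+\frac{4p}3+\Big(2r+\frac{17p}\lambda+26\Big)K.$$
Solving for $N$ completes the proof. ∎

*Remark 2.* Theorems 6 and 7 hold for every finite $K$ and allow moves that leave the current subspace. They therefore apply to each stretch of a longer run on which their hypotheses hold after rescaling. Restarting with orthogonal directions between stretches costs $O(p)$ additional replacements each time.

### 4.4 Proof of the main result

*Proof of Theorem 1.* Let $q$ be the rate of a strategy. Then $q\ge p_{\rm rand}\ge1$. Theorem 2 gives
$$2q\ge q+1\ge\frac{p+1}{\epsilon_{\rm rad}+1}\ge\frac p{2\epsilon_{\rm rad}}.$$
For a vertex strategy, Theorem 4 also gives $2q\ge p\epsilon_{\rm geo}^2$. Hence
$$p_{\rm rand}\le q,\qquad p/\epsilon_{\rm rad}\le4q,\qquad\text{and, for vertex strategies,}\quad p\epsilon_{\rm geo}^2\le2q.\tag{6}$$
Adding these inequalities proves both lower bounds.

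The upper bounds follow from Theorems 6 and 7, since $a\ge\epsilon_{\rm rad}/(2\Gamma)$ and $\lambda\ge\epsilon_{\rm rad}/(6\Gamma)$. The remaining cases are $\epsilon_{\rm rad}<\Gamma$ or $\epsilon_{\rm geo}>1/2$ for $q^*_{\rm vert}$, and $\epsilon_{\rm rad}<60\Gamma^3$ for $q^*$. In these cases, replacing all $p$ directions meets the stated bound. ∎

*Proof of Corollary 1.* The lower bounds follow from (6) and $\epsilon_{\rm geo}\le1$. For the upper bounds, apply Theorem 1 with $\epsilon_{\rm rad}=3Cp/q$. Take $\epsilon_{\rm geo}=\sqrt{q/(3Cp)}$ for vertex strategies and $\epsilon_{\rm geo}=1/5$ for general strategies. ∎

## 5 Conclusion

We determined, up to constants, how many directions the safeguards of QARSTA force a method to replace on average, for comparable radii and worst-case moves of bounded length. The length tolerance costs order $p/\epsilon_{\rm rad}$ replacements per iteration under every strategy. The geometry tolerance costs order $p\epsilon_{\rm geo}^2$ under vertex strategies. With the quadratic sample set, it has no effect on the order of the rate as long as $\epsilon_{\rm geo}\le1/5$.

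Two questions remain open. Our strategies may replace many directions in a single iteration, and we do not know whether the same orders hold when $q_k$ is capped in every iteration. Also, Theorems 2, 4, and 5 use moves that react to the sample set. It would be useful to know whether a fixed smooth objective can force the same average rates.
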